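# The Exact Rate and Direction of Convergence of Gradient Projection for Nonconvex/Affine Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the gradient projection method for nonconvex/affine feasibility problems approaches its limit. The constraint set is semialgebraic, the limit may be a singular point of it, and the stepsize is limited only by the upper restricted isometry constant. We prove that, unless the method terminates, the direction of the error converges. Moreover, the error is asymptotic to $k^{-p}v$ or to $\lambda^k v$ for a nonzero vector $v$, or else it decays superlinearly with an exact rational order. This is a discrete and nonsmooth form of Thom's gradient conjecture. Under scalable restricted isometry, convergence to the solution is of the second type, and $\lambda$ is a Rayleigh quotient. The result also covers the proximal point method, alternating projections with an affine set, and gradient descent on analytic functions.

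**Keywords:** Nonconvex affine feasibility, gradient projection, exact rate of convergence, scalable restricted isometry, gradient conjecture, semialgebraic sets.

**AMS 2020 Subject Classification:** 90C26, 90C30, 14P10, 65K05

## 1 Introduction

Let $\mathcal A:\mathbb E\to\mathbb V$ be a linear map between finite dimensional Euclidean spaces, let $b\in\mathbb V$, and let $\mathcal C\subseteq\mathbb E$ be closed. A basic method for the problem

$$(NCF)\quad \text{Find } x\in\mathcal C \text{ with } \mathcal Ax=b$$

is gradient projection applied to $f(x)=\frac12\|\mathcal Ax-b\|^2$:

$$(GP)\quad x_{k+1}\in P_{\mathcal C}\Big(x_k-\frac1T\nabla f(x_k)\Big).$$

Beck and Teboulle [3] analyzed (GP) when $\mathcal C$ is a level set of a symmetric subadditive function, such as the $l_0$-norm or the rank. Under their scalable restricted isometry property (SRIP), they proved a linear upper bound on $f(x_k)$. They concluded by examining how the supports of the iterates stabilize in the sparse case.

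A general member of their class has no notion of support. It is still natural to ask whether something in the error $x_k-\bar x$ stabilizes, where $\bar x$ is the limit, and whether the error has an actual rate as opposed to an upper bound.

The available theory does not answer this. The Kurdyka–Łojasiewicz approach [1, 2] applies to all semialgebraic sets, but it yields upper bounds such as $O(\lambda^k)$ or $O(k^{-p})$ and gives no information on direction. Linearization identifies the asymptotic linear rate when the projection is differentiable [13]. That assumption fails when the sparsity or rank is overestimated, since the projection is then multivalued arbitrarily near the solution. Exact sublinear rates are known for alternating projections between a subspace and certain convex semialgebraic sets [12].

The closest result concerns continuous time. Kurdyka, Mostowski and Parusiński [10] proved Thom's conjecture that a convergent gradient trajectory of an analytic function has a limiting secant.

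We answer the question for every semialgebraic level set. If a convergent sequence generated by (GP) is not eventually constant, then its secants $(x_k-\bar x)/\|x_k-\bar x\|$ form a path of finite length, and exactly one of the following holds:

$$k^{p}(x_k-\bar x)\to v,\qquad \lambda^{-k}(x_k-\bar x)\to v,\qquad \frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|^{q}}\to c .$$

Here $v\ne0$, $0<\lambda<1$, $0<c<\infty$, and $p>0$ and $q>1$ are rational. No regularity of $\mathcal C$ is needed, ties in the projection may be broken arbitrarily, and $T$ may be far smaller than $\|\mathcal A\|^2$. We do not know of an earlier proof of this statement even for gradient descent on a polynomial.

Section 2 fixes the assumptions and shows that neither can be dropped. Section 3 recalls the continuous time result and rewrites (GP) as a proximal scheme for a possibly indefinite quadratic form. Section 4 contains the analysis and its consequences. The appendix collects the tools from tame geometry and two auxiliary lemmas.

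## 2 Setting, Motivation and Examples

### 2.1 The Setting

As in [3], let $\mathcal S$ be the class of lower semicontinuous (lsc) functions $\varphi:\mathbb E\to\mathbb R_+$ with

$$\varphi(0)=0,\qquad \varphi(-x)=\varphi(x),\qquad \varphi(x+y)\le\varphi(x)+\varphi(y).$$

Take $\mathcal C=\mathcal C_s:=\{\varphi\le s\}$, so that $\mathcal C_s-\mathcal C_s\subseteq\mathcal C_{2s}$. Fix $\mu$ such that

$$\|\mathcal Ah\|\le\mu\|h\|\quad\text{for all } h\in\mathcal C_{2s}.$$

The property SRIP$(2s,\alpha)$ requires in addition that $\|\mathcal Ah\|\ge\nu\|h\|$ on $\mathcal C_{2s}$ for some $\nu>0$ with $\mu/\nu<\alpha$.

**Theorem 2.1 ([3]).** *Suppose that (NCF) is solvable, SRIP$(2s,\sqrt2)$ holds, $x_0\in\mathcal C_s$ and $\mu^2\le T<2\nu^2$. Put $\rho=T/\nu^2$. Then $f(x_{k+1})\le(\rho-1)f(x_k)$, and $x_k$ converges to the unique solution.*

We call a set *tame* if it is globally subanalytic, and a function tame if its graph is. Semialgebraic sets and functions are tame, and so are analytic functions restricted to closed balls. Our assumptions on (GP) are

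$$\mathcal C_s\ \text{ is tame},\qquad T>\mu^2. \tag{2.1}$$

No lower isometry bound is assumed unless we say so.

### 2.2 Motivation and Examples

**Example 2.1.** [*Sparsity models*] The level sets of $\|x\|_0$, of $\operatorname{rank}(x)$, and of $\|x\|_p^p$ with rational $p\in(0,1)$ are semialgebraic. In the first two cases, a solution with $\varphi(\bar x)<s$ is a singular point of $\mathcal C_s$ whenever $\mathcal C_s\ne\mathbb E$.

The next two examples show that the secants can diverge if either part of (2.1) is removed.

**Example 2.2.** [*A set that is not tame*] Let $\mathbb E=\mathbb C$ and $\mathcal C_1=\{0\}\cup\{\pm e^{(1+i)t}:t\in\mathbb R\}$. This is a level set of the function $\varphi\in\mathcal S$ that equals $0$ at the origin, $1$ on the rest of $\mathcal C_1$, and $2$ elsewhere. Take $\mathcal A=I$ and $b=0$. For large $T$, the projection of $1-1/T$ is $w=e^{(1+i)t}$ with a small $t<0$. Multiplication by $w$ preserves $\mathcal C_1$, so $x_k=w^k$ is generated by (GP). Its direction rotates forever.

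**Example 2.3.** [*The endpoint $T=\mu^2$*] Let $\mathbb E=\mathbb R^2$, $\varphi=\|\cdot\|_0$, $s=1$, $b=0$ and $\mathcal A^*\mathcal A=I-\frac15\mathbf 1\mathbf 1^{\top}$. Then $\mu^2=1$ and $\nu^2=3/5$, so Theorem 2.1 applies with $T=1$. Every sequence $x_k=5^{-k}e_{i_k}$, with arbitrary $i_k\in\{1,2\}$, is generated by (GP).

## 3 Restricted Proximal Sequences

### 3.1 The Gradient Conjecture

**Theorem 3.1 ([10]).** *Let $x(t)$ be a nonconstant gradient trajectory of a real analytic function, and suppose that $x(t)\to\bar x$. Then the curve $(x(t)-\bar x)/\|x(t)-\bar x\|$ has finite length.*

This was extended to polynomially bounded o-minimal structures in [11]. Gradients on isolated surface singularities were treated in [9], and exact rates for slowly converging flows were obtained in [5]. Neither smooth convexity [4] nor convexity together with a Łojasiewicz inequality [7] is enough for the conclusion.

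The proof in [10] divides the function by a suitable power of the distance to the limit. It then shows that this quotient, with a small correction, is monotone along the trajectory. We follow the same plan. The difficulty is that the monotonicity comes from a cancellation in a derivative along the trajectory. For (GP) there is no such derivative: the iterates may jump between branches of $\mathcal C_s$, and the usual descent inequality loses a constant factor, which destroys the cancellation.

We replace the derivative by a comparison. A step from $x$ to $y$ is embedded in a tame curve of steps shrinking to $\bar x$. We then compare $y$ with the *starting point of another step on that curve*, chosen at the same distance from $\bar x$ as $y$. The radial terms cancel exactly in this comparison.

### 3.2 Gradient Projection as a Proximal Scheme

**Definition 3.1.** Let $G:\mathbb E\to(-\infty,\infty]$ be lsc and tame, with domain $\mathcal D$. Let $[\cdot,\cdot]$ be a symmetric bilinear form, put $Q(h)=[h,h]$, and suppose that for some $\gamma>0$,

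$$Q(x-z)\ge\gamma\|x-z\|^2\quad\text{for all }x,z\in\mathcal D. \tag{3.1}$$

Put $\operatorname{prox}(x)=\operatorname{argmin}_{z\in\mathcal D}\{G(z)+\frac12Q(z-x)\}$. A sequence in $\mathcal D$ with $x_{k+1}\in\operatorname{prox}(x_k)$ is called a *restricted proximal sequence*.

The form $Q$ may be indefinite on $\mathbb E$.

**Lemma 3.1.** *Under (2.1), the iterates $x_1,x_2,\dots$ of (GP) form a restricted proximal sequence with $\mathcal D=\mathcal C_s$, $G=f/T$ on $\mathcal D$, and $Q(h)=\|h\|^2-\|\mathcal Ah\|^2/T$.*

*Proof.* The point $x_{k+1}$ minimizes over $\mathcal C_s$ the function

$$f(x_k)+\langle\nabla f(x_k),z-x_k\rangle+\tfrac T2\|z-x_k\|^2=f(z)+\tfrac T2Q(z-x_k).$$

Since $\mathcal C_s-\mathcal C_s\subseteq\mathcal C_{2s}$, (3.1) holds with $\gamma=1-\mu^2/T$. □

Now fix a restricted proximal sequence that converges to $\bar x$ and is not eventually constant. Testing with $z=x_k$ gives

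$$G(x_{k+1})+\tfrac\gamma2\|x_{k+1}-x_k\|^2\le G(x_k).$$

By lower semicontinuity, $\bar x\in\mathcal D$ and $G(x_k)\ge G(\bar x)$. Equality would make the sequence constant from index $k$ on. We may therefore normalize so that

$$\bar x=0,\qquad G(0)=0,\qquad G_k:=G(x_k)>0 .$$

For $x\in\mathcal D$, call $|x|:=Q(x)^{1/2}$ the *radius* of $x$. By (3.1) it is comparable with $\|x\|$.

A *step* is an element of the tame set

$$\Gamma=\{(x,y)\in\mathcal D^2:\ y\in\operatorname{prox}(x),\ G(x)>0,\ G(y)>0\}.$$

With each step we associate the quantities

$$r=|x|,\qquad R=|y|,\qquad \theta=\frac xr,\qquad \omega=\frac yR,$$

$$\ell=\|\theta-\omega\|,\qquad \tau=1-\frac Rr,\qquad \sigma=\frac{G(y)}{rR}.$$

Thus $\ell$ measures the angular motion and $\tau$ the relative radial motion. A subscript $k$ refers to the step $(x_k,x_{k+1})$. The letters $c,C$ denote positive constants that do not depend on the step and may change from line to line.

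The norms of $\theta$ and $\omega$ are bounded above and bounded away from zero. Testing with $z=x$ and with $z=0$ gives

$$G(y)+\tfrac\gamma2\|x-y\|^2\le\min\{G(x),\,r^2/2\}. \tag{3.2}$$

In particular $G_k\to0$. We also have $r-R=[x-y,x+y]/(r+R)$ and $r(\theta-\omega)=x-y-(r-R)\omega$. Together with (3.2), these identities yield

$$R\le Cr,\qquad r(\ell+|\tau|)\le C\|x-y\|,\qquad \ell+|\tau|\le C. \tag{3.3}$$

**Lemma 3.2.** *(i) If $(x,y)\in\Gamma$ and $z=R\zeta\in\mathcal D$ has radius $R$, then*

$$G(z)-G(y)\ge\frac{rR}2\big(Q(\omega-\theta)-Q(\zeta-\theta)\big). \tag{3.4}$$

*(ii) Along a tame curve $(x(t),y(t))$ in $\Gamma$, for all but finitely many $t$,*

$$\frac d{dt}G(y(t))=[x-y,\dot y]. \tag{3.5}$$

*Proof.* For (i), substitute $Q(R\zeta-r\theta)=(R-r)^2+rR\,Q(\zeta-\theta)$, and the same identity with $\omega$ in place of $\zeta$, into the inequality defining $y$. For (ii), the function $t'\mapsto G(y(t'))+\frac12Q(y(t')-x(t))$ is minimal at $t'=t$. Both $y$ and $G\circ y$ are differentiable outside a finite set. □

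## 4 Exact Asymptotics of the Gradient Projection Method

### 4.1 Estimates for a Single Step

An *arc* is a tame curve $(0,\varepsilon)\to\Gamma$ along which $r\to0$ as the parameter tends to $0$. By (3.2) and (3.3), $R\to0$ and $G(y)\to0$ as well. Near its end, an arc can be parametrized by either $r$ or $R$. By property (T4) of the appendix, $G(y)$ is asymptotic to a positive multiple of $R^{m}$ for some rational $m>0$, which we call the *order* of the arc. The symbols $O$ and $o$ along an arc may depend on the arc.

**Lemma 4.1.** *Along an arc of order $m$,*

$$\tau=(m+o(1))\,\sigma+\tfrac12Q(\theta-\omega)+o(\ell). \tag{4.1}$$

*In particular, $\sigma=O(1)$ and $\tau=O(\sigma+\ell)$. Furthermore, if $z$ is the point of radius $R$ on the curve traced by $x$, then*

$$G(z)\ge G(y)\Big(1+\frac\gamma3\,\frac{\ell^2}\sigma-o(\sigma)\Big). \tag{4.2}$$

*Proof.* Parametrize by $R$, so that $\dot y=\omega+R\dot\omega$. Since $Q(\omega)=1$, we have $[\omega,\dot\omega]=0$. Since $\omega$ is bounded and tame, $R\dot\omega\to0$. Hence (3.5) reads

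$$(m+o(1))\frac{G(y)}R=r[\theta,\omega]-R+r[\theta-\omega,R\dot\omega].$$

Dividing by $r$ and using $[\theta,\omega]=1-\frac12Q(\theta-\omega)$ gives (4.1). The next two claims follow because $\ell$ and $\tau$ are bounded.

Write $z=R\zeta$. The vectors $\theta$ and $\zeta$ are the values at $r$ and $R$ of one bounded tame function of the radius. By (A.1),

$$e:=\|\zeta-\theta\|=o(|\tau|)=o(\sigma+\ell).$$

Condition (3.1) applies to $\omega-\zeta=(y-z)/R$, and therefore

$$\begin{aligned}Q(\omega-\theta)-Q(\zeta-\theta)&=Q(\omega-\zeta)+2[\omega-\zeta,\zeta-\theta]\\&\ge\gamma\ell^2-O(\ell e+e^2)=\gamma\ell^2-o(\ell^2+\sigma^2).\end{aligned}$$

Substituting this in (3.4) and using $rR=G(y)/\sigma$ gives (4.2). □

We now pass from arcs to estimates that hold uniformly over steps.

**Proposition 4.1.** *Fix a rational $m>0$ and numbers $0<a_1<a_2$. Put*

$$F(x)=\frac{G(x)}{|x|^m},\qquad Z=\{(x,y)\in\Gamma:\ F(y)\ge a_1,\ F(x)\le a_2\}.$$

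*There is $\delta\in(0,1)$ such that every step in $Z$ with small enough $r$ satisfies*

$$\big|\tau-m\sigma-\tfrac12Q(\theta-\omega)\big|\le r^\delta(\sigma+\ell). \tag{4.3}$$

*For each $\eta\in(0,\delta)$, put $W(x)=F(x)+|x|^\eta$. Then there is $c>0$ such that every step in $Z$ with small enough $r$ satisfies*

$$W(x)-W(y)\ge c\Big(\frac{\ell^2}\sigma+r^\eta\sigma\Big). \tag{4.4}$$

*Proof.* Consider an arc in $Z$ and the point $z$ of Lemma 4.1. Since $|z|=|y|$, (4.2) holds with $F$ in place of $G$. As $F(z)\le a_2$ and $\sigma=O(1)$, it follows that $F(y)$ is bounded. Since also $F(y)\ge a_1$, the arc has order $m$.

The function $F$ is bounded on the curve traced by $x$, so (A.1) gives $F(z)=F(x)+o(\sigma+\ell)$. Combining this with (4.2) and $2\ell\le\sigma+\ell^2/\sigma$, we get

$$F(x)-F(y)\ge\frac{a_1\gamma}4\frac{\ell^2}\sigma-o(\sigma).$$

Thus Lemma A.1, with $w=r$, applies on $Z$ to the two tame functions

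$$\frac{|\tau-m\sigma-\frac12Q(\theta-\omega)|}{\sigma+\ell}\qquad\text{and}\qquad\frac1\sigma\Big(F(y)-F(x)+\frac{a_1\gamma}4\frac{\ell^2}\sigma\Big).$$

For some $\delta\in(0,1)$ and all small $r$, it yields (4.3) and

$$F(x)-F(y)\ge\frac{a_1\gamma}4\frac{\ell^2}\sigma-r^\delta\sigma. \tag{4.5}$$

By (4.3) and Young's inequality, $\tau\ge\frac{3m}4\sigma-C\ell\ge\frac m2\sigma-C\ell^2/\sigma$ for small $r$. Concavity of $t^\eta$ then gives

$$r^\eta-R^\eta\ge\eta r^\eta\tau\ge\eta r^\eta\Big(\frac m2\sigma-C\frac{\ell^2}\sigma\Big).$$

Adding this to (4.5) proves (4.4), because $\eta<\delta$. □

The next lemma says that, at a given radius, $\ell/\sigma$ can be small only for few values of $G$. Its proof adapts the valley line argument of [6, 11]. For $R,g>0$ define the tame function

$$\psi(R,g)=\inf\{\ell/\sigma:\ (x,y)\in\Gamma,\ |y|=R,\ G(y)=g\}\in[0,\infty].$$

**Lemma 4.2.** *There is a constant $C$ such that*

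$$\int_0^\infty\frac{dg}{g\,\psi(R,g)}\le C\quad\text{for every }R>0.$$

*Proof.* Wherever $\psi(R,g)<\infty$, use (T3) to choose a step with $|y|=R$, $G(y)=g$ and $\ell/\sigma<\psi(R,g)+\varepsilon$, depending tamely on $(R,g,\varepsilon)$. Fix $R$ and $\varepsilon>0$, and differentiate in $g$. Since $[\omega,\dot\omega]=0$, (3.5) gives, for all but finitely many such $g$,

$$1=rR\,[\theta-\omega,\dot\omega]\le Cg\,\frac\ell\sigma\,\|\dot\omega\|\le Cg\,(\psi+\varepsilon)\|\dot\omega\|.$$

The coordinates of $\omega$ are bounded. By (T2), they are piecewise monotone in $g$, with a number of pieces bounded independently of $R$ and $\varepsilon$. Hence $\int\|\dot\omega\|\,dg\le C$. Letting $\varepsilon\downarrow0$ completes the proof. □

### 4.2 Rate and Direction of Convergence

We first show that the sequence selects one exponent.

**Proposition 4.2.** *There are a rational $m>0$ and a number $a\in(0,\infty)$ such that $G_k/r_k^m\to a$.*

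*Proof.* **Step 1: a cluster point suffices.** Suppose that $F_k=G_k/r_k^m$ has a cluster point $a\in(0,\infty)$. Apply Proposition 4.1 with $a_1=a/4$ and $a_2=2a$, and put $W_k=W(x_k)$.

Let $k$ be large with $W_k\le2a$. If $F_{k+1}<a/4$, then $W_{k+1}<a/2$. Otherwise the step lies in $Z$, and $W_{k+1}\le W_k$. By induction, $\max\{W_k,a/2\}$ is eventually nonincreasing. It has the cluster point $a$, so it converges to $a$, and hence $F_k\to a$.

Assume from now on, for a contradiction, that $G_k/r_k^m$ has no cluster point in $(0,\infty)$ for any rational $m>0$.

**Step 2: $\ell_k/\sigma_k\to\infty$.** Fix $K>0$. Over small $R$, the planar tame set $\{\psi\le K\}$ is a finite union of graphs and of bands $g^-(R)<g<g^+(R)$. Lemma 4.2 gives $\log(g^+/g^-)\le CK$ for each band. By (T4), each piece therefore lies in a region $c\le g/R^m\le C$ with $m$ rational.

If $\ell_k/\sigma_k\le K$ infinitely often, then $(r_{k+1},G_{k+1})$ visits one of these regions infinitely often. Its exponent is positive because $G_k\to0$, contrary to our assumption. Thus $\ell_k/\sigma_k\to\infty$, and in particular $\sigma_k\to0$.

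**Step 3: $G_k/r_k^2$ tends to $0$ or to $\infty$.** These are its only possible cluster points. By (3.2) and (3.3),

$$|\tau_k|\le C\,(G_k/r_k^2)^{1/2}. \tag{4.6}$$

So for small $\varepsilon$, the inequality $G_k/r_k^2\le\varepsilon$ implies $r_{k+1}\ge r_k/2$, and hence $G_{k+1}/r_{k+1}^2\le4\varepsilon$. The interval $[\varepsilon,4\varepsilon]$ is visited only finitely often. Therefore, if $0$ is a cluster point, it is the limit.

**Step 4: the limit is not $0$.** Suppose it is. Then $\tau_k\to0$ by (4.6). By (3.2), (3.3) and Step 2, for every fixed $N$ and all large $k$,

$$\frac{G_k}{G_{k+1}}\ge1+\frac{\gamma\|x_k-x_{k+1}\|^2}{2\sigma_kr_kr_{k+1}}\ge1+c\,\frac{\ell_k}{\sigma_k}|\tau_k|\ge1+2N|\tau_k|\ge\Big(\frac{r_k}{r_{k+1}}\Big)^N .$$

Hence $G_k=O(r_k^N)$ for every $N$.

On the other hand, consider a tame curve of steps with $r\le1$ along which $g=G(y)\to0$, parametrized by $g$. Then $1=[x-y,\dot y]$ by (3.5), while $g\dot y\to0$ because $y$ is bounded. So $g=o(\|x-y\|)$.

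Apply Lemma A.1 with $w=G(y)$ to the function $G(y)/(G(y)+\|x-y\|)$. It gives $\beta\in(0,\frac12]$ such that

$$G_{k+1}^{1-\beta}\le2\|x_k-x_{k+1}\|\quad\text{for large }k.$$

Now use (3.2) and Lemma A.2, with $V_k=G_k$, $u_k=\|x_k-x_{k+1}\|$ and $w_k=1$. We obtain

$$r_k\le C\sum_{j\ge k}\|x_j-x_{j+1}\|\le CG_k^\beta .$$

This contradicts $G_k=O(r_k^N)$ for $N>1/\beta$.

**Step 5: the limit is not $\infty$.** Suppose it is. Then all late steps lie in

$$Y=\{(x,y)\in\Gamma:\ G(y)\ge R^2,\ \sigma\le1/10\}.$$

On $Y$ we have $R/r\le\sigma$, so $\tau\ge9/10$. Every arc in $Y$ has order at most $2$. By (4.1), every such arc eventually satisfies

$$Q(\theta-\omega)\ge1. \tag{4.7}$$

Fix an integer $J$, and consider the tame set of chains $(x^0,\dots,x^J)$ whose consecutive pairs lie in $Y$. It contains chains with arbitrarily small $|x^0|$. By (T3), it contains a tame curve of chains tending to $0$, and each consecutive pair of this curve is an arc in $Y$.

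Let $g_j(t)$ be the value of $G$ at the point of radius $t$ on the curve traced by $x^j$. Let $\theta^j$ be the limit of $x^j/|x^j|$. By (4.7), $\ell$ is bounded away from zero on each of the arcs, so (4.2) gives

$$g_0(t)\ge g_1(t)\ge\dots\ge g_J(t)\quad\text{for small }t.$$

For $i>j$, apply (3.4) to the step $(x^j,x^{j+1})$, taking $z$ on the curve traced by $x^i$. Then $G(z)\le G(y)$, so $Q(\zeta-\theta)\ge Q(\omega-\theta)\ge1$. In the limit, $Q(\theta^i-\theta^j)\ge1$.

Thus a fixed bounded set contains $J+1$ points whose mutual distances exceed a fixed positive number. This is impossible for large $J$. □

We can now prove the main result.

**Theorem 4.1.** *Let $\{x_k\}$ be a restricted proximal sequence that converges to $\bar x$ and is not eventually constant. Put $h_k=x_k-\bar x$. Then $h_k\ne0$ for all $k$, and*

$$\sum_k\Big\|\frac{h_{k+1}}{\|h_{k+1}\|}-\frac{h_k}{\|h_k\|}\Big\|<\infty .$$

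*The vectors $h_k/Q(h_k)^{1/2}$ converge to some $\theta_*\ne0$. There are a rational $m>1$ and $a>0$ with $G(x_k)-G(\bar x)\sim a\,Q(h_k)^{m/2}$, and the following hold.*

*(i) If $m>2$, then $\big(m(m-2)a\,k\big)^{1/(m-2)}h_k\to\theta_*$.*

*(ii) If $m=2$, then $(1+2a)^kh_k$ converges to a positive multiple of $\theta_*$.*

*(iii) If $m<2$, then $\|h_{k+1}\|/\|h_k\|^{1/(m-1)}$ has a finite positive limit.*

*Proof.* Normalize as in Section 3.2. Take $m$ and $a$ from Proposition 4.2, and put $F_k=G_k/r_k^m$. All late steps satisfy (4.3) and (4.4), with $a_1=a/4$ and $a_2=2a$.

By (4.3), $\sigma_k$ is bounded. By (4.4), $\sum\ell_k^2/\sigma_k<\infty$, so $\ell_k\to0$. Put $\lambda_k=r_{k+1}/r_k=1-\tau_k$, and note that

$$\sigma_k=F_{k+1}\,r_{k+1}^{m-2}\,\lambda_k. \tag{4.8}$$

**Step 1: the three regimes.** If $m>2$, then $\lambda_k\to1$ by (4.6), and $\sigma_k\sim a\,r_k^{m-2}$.

If $m=2$, then (4.3) and (4.8) give

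$$\lambda_k(1+2F_{k+1})=1+O(\ell_k^2+r_k^\delta). \tag{4.9}$$

Hence $\lambda_k\to\lambda:=1/(1+2a)$ and $\sigma_k\to a\lambda$.

If $m<2$, then (4.8) forces $\lambda_k\to0$, and (4.3) gives $\sigma_k\to1/m$. This means that

$$r_k\sim ma\,r_{k+1}^{m-1}, \tag{4.10}$$

which is possible only if $m>1$.

In all three cases, $\sigma_{k+1}/\sigma_k\to1$.

**Step 2: a Łojasiewicz inequality for the angular motion.** For $e\in[a/2,2a]$ put

$$\chi(R,e)=\min\{1,\psi(R,eR^m)\},\qquad\chi_0(e)=\lim_{R\downarrow0}\chi(R,e).$$

The limit exists and is tame, by (T1) and (T2). By Lemma 4.2 and Fatou's lemma, $1/\chi_0$ is integrable. So on each side of $a$, the leading Puiseux exponent of $\chi_0$ is less than $1$. Consequently there is a rational $\beta\in(0,\frac12]$ such that $\chi_0(e)>|e-a|^{1-\beta}$ for all $e\ne a$ near $a$.

For these $e$, let $R_0(e)$ be the supremum of the numbers $R'\le1$ such that $\chi(R,e)>|e-a|^{1-\beta}$ for all $R<R'$. This is a positive tame function. By (T4), $R_0(e)>|e-a|^N$ near $a$ for some positive integer $N$.

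Since $\chi(r_{k+1},F_{k+1})\le\ell_k/\sigma_k$, for all large $k$ we have

$$|F_{k+1}-a|\le r_{k+1}^{1/N}\qquad\text{or}\qquad|F_{k+1}-a|^{1-\beta}\le\ell_k/\sigma_k. \tag{4.11}$$

**Step 3: finite length.** Choose $0<\eta<\min\{\delta,1/N\}$ and put

$$V_k=F_k-a+r_k^\eta,\qquad u_k=\frac{\ell_k}{\sigma_k}+r_k^{\eta/2}.$$

By (4.4), $V_k-V_{k+1}\ge c\,\sigma_ku_k^2$ for large $k$. Thus $V_k$ eventually decreases strictly to $0$, and so it is eventually positive. From (4.11), $r_{k+1}\le Cr_k$ and $1-\beta\ge\frac12$, we get $V_{k+1}^{1-\beta}\le Cu_k$. Lemma A.2, with $w_k=\sigma_k$, now gives

$$\sum_k\ell_k\le\sum_k\sigma_ku_k<\infty. \tag{4.12}$$

Hence $\theta_k\to\theta_*$. Since $\|\theta_k\|$ is bounded away from zero, $\theta_*\ne0$, and the secants $\theta_k/\|\theta_k\|$ also form a path of finite length. Part (iii) follows from (4.10) and $\|h_k\|\sim\|\theta_*\|\,r_k$.

**Step 4: proof of (ii).** Here $\sigma_k$ has a positive limit, so $\sum u_k<\infty$ by (4.12). For large $k$,

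$$|F_{k+1}-a|\le V_{k+1}+r_{k+1}^\eta\le Cu_k .$$

Since $r_k$ decays geometrically, (4.9) shows that $\sum|\lambda_k-\lambda|<\infty$. Therefore $\prod(\lambda_k/\lambda)$ converges to a positive number, and so does $\lambda^{-k}r_k$.

**Step 5: proof of (i).** Put $S_k=r_k^{2-m}$. We have $\tau_k\to0$ and $S_k\sigma_k\to a$. By (4.3), $\tau_k=(m+o(1))\sigma_k+O(\ell_k)$. Hence

$$S_{k+1}=S_k+(m-2+o(1))S_k\tau_k=(1+\varepsilon_k)S_k+c_k,$$

where $\varepsilon_k=O(\ell_k)$ and $c_k\to m(m-2)a$.

For a large $k_0$, the products $\Pi_k=\prod_{k_0\le j<k}(1+\varepsilon_j)$ have a finite positive limit, by (4.12). Summing the identity

$$S_{k+1}/\Pi_{k+1}-S_k/\Pi_k=c_k/\Pi_{k+1}$$

gives $S_k/k\to m(m-2)a$, which is (i). □

By Lemma 3.1, this proves the trichotomy stated in the introduction for every convergent sequence of (GP) under (2.1), whether or not its limit solves (NCF). When the limit is a solution, the limiting direction determines the regime.

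**Corollary 4.1.** *Assume (2.1). Let a sequence generated by (GP) converge to a solution $\bar x$ of (NCF) without being eventually constant. Then $(x_k-\bar x)/\|x_k-\bar x\|$ converges to a unit vector $v$, and for some $c>0$ one of the following holds:*

*(i) $\mathcal Av=0$ and $x_k=\bar x+c\,k^{-p}(v+o(1))$, with $p>0$ rational;*

*(ii) $\mathcal Av\ne0$ and $x_k=\bar x+c\,\lambda^k(v+o(1))$, with $\lambda=1-\|\mathcal Av\|^2/T$.*

*Proof.* Here $G(x_k)/Q(h_k)\to\|\mathcal Av\|^2/(2TQ(v))$, which is finite. Thus $m>2$ if $\mathcal Av=0$, and $m=2$ otherwise. In the latter case this limit is $a$. Since $Q(v)+\|\mathcal Av\|^2/T=1$, we get $1/(1+2a)=Q(v)=\lambda$. □

**Corollary 4.2.** *Suppose that $\mathcal C_s$ is tame, (NCF) is solvable, SRIP$(2s,\sqrt2)$ holds, and $\mu^2<T<2\nu^2$. From every starting point, (GP) either reaches the solution in finitely many steps or satisfies Corollary 4.1(ii) with*

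$$1-\mu^2/T\le\lambda\le1-\nu^2/T .$$

*In the second case, with $\rho=T/\nu^2$,*

$$\lim_{k\to\infty}\frac{f(x_{k+1})}{f(x_k)}=\lambda^2\le\Big(\frac{\rho-1}\rho\Big)^2<\frac14 .$$

*Proof.* Convergence follows from Theorem 2.1. Since $x_k-\bar x\in\mathcal C_{2s}$, passing to the limit gives $\nu\le\|\mathcal Av\|\le\mu$. Now apply Corollary 4.1. □

**Remark 4.1.** The global factor $\rho-1$ of Theorem 2.1 tends to $1$ as $\rho\uparrow2$, whereas the limiting factor stays below $1/4$. The upper bound on $\lambda$ is attained for $\mathcal A=\nu I$ and $\varphi=\|\cdot\|_0$. The same bounds on $\lambda$ hold under SRIP$(2s,\alpha)$ for any $\alpha$ and any $T>\mu^2$, provided that the sequence converges to the solution. These statements are asymptotic, and we give no bound on the index at which the limiting behavior sets in.

**Remark 4.2.** For $\varphi=\|\cdot\|_0$, Corollary 4.2 gives $\operatorname{supp}(\bar x)\cup\operatorname{supp}(v)\subseteq\operatorname{supp}(x_k)$ for large $k$. The inclusion $\operatorname{supp}(x_k)\subseteq\operatorname{supp}(\bar x)$, stated in Corollary 4.3 of the preprint of [3], holds when $\|\bar x\|_0=s$ but can fail otherwise. For example, $\mathcal A=I$, $b=0$ and $1<T<2$ allow $x_k=(1-1/T)^ke_1$.

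Theorem 4.1 also applies to several related methods.

**Corollary 4.3.** *In each of the following cases, a convergent sequence that is not eventually constant has secants of finite length and satisfies the trichotomy of Theorem 4.1.*

*(a) The proximal gradient method with stepsize $1/T$ for $f+\phi$, where $\phi$ is lsc and tame and $T>\|\mathcal A\|^2$. For $\mathcal A=0$ this is the proximal point method.*

*(b) Alternating projections $x_{k+1}\in P_L(P_{\mathcal C}(x_k))$, where $L$ is an affine subspace and $\mathcal C$ is closed and tame.*

*(c) Gradient descent $x_{k+1}=x_k-\nabla\phi(x_k)/T$, where $\phi$ is real analytic and $\nabla^2\phi\preceq TI$ near the limit.*

*Proof.* In each case a tail of the sequence is a restricted proximal sequence. For (a), take $G=(f+\phi)/T$ and $Q$ as in Lemma 3.1.

For (b), translate so that $L$ is linear and work in $L$. Take $Q=\|\cdot\|^2$ and the lsc tame function

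$$G(x)=\inf\{\tfrac12\|w\|^2:\ w\perp L,\ x+w\in\mathcal C\}.$$

For (c), the function $\Psi=\frac12\|\cdot\|^2-\phi/T$ is convex and tame on a closed ball $B$ about the limit, and $x_{k+1}=\nabla\Psi(x_k)$. Take $Q=\|\cdot\|^2$ and

$$G(y)=\max_{x\in B}\{\langle x,y\rangle-\Psi(x)\}-\tfrac12\|y\|^2 .$$

For $x_k\in B$, the Fenchel–Young inequality gives $G(y)+\frac12\|y-x_k\|^2\ge\frac12\|x_k\|^2-\Psi(x_k)$, with equality at $y=x_{k+1}$. □

## Appendix

We use the following standard properties of globally subanalytic sets and functions; see [8].

- **(T1)** Tameness is preserved by Boolean operations, products and projections. Hence it is preserved by composition, infima, argmin, limits and rational powers.
- **(T2)** The domain of a tame function of one variable splits into finitely many points and open intervals, on each of which the function is $C^1$ and either constant or strictly monotone. In a tame family the number of pieces is uniformly bounded. Over a small interval $(0,\varepsilon)$, a tame planar set is a finite union of graphs of tame functions and of bands bounded by such graphs or by $\pm\infty$.
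- **(T3)** A tame family of nonempty sets has a tame selection. In particular, if a positive tame function $w$ takes arbitrarily small values, then its domain contains a tame curve $z(t)$ with $w(z(t))=t$ for small $t>0$.
- **(T4)** A tame function on $(0,\varepsilon)$ either vanishes near $0$ or has a convergent Puiseux expansion with leading term $at^m$, where $a\ne0$ and $m\in\mathbb Q$. The expansion may be differentiated termwise.

By (T4), a bounded tame function $h$ has a limit at $0$, and $th'(t)\to0$. It follows that

$$h(R)-h(r)=o(|1-R/r|)\quad\text{as } r\to0 \text{ with } 0<R\le Cr. \tag{A.1}$$

For $R\ge r/2$ this is the mean value theorem, and for $R<r/2$ it follows from the existence of the limit.

**Lemma A.1.** *Let $h$ and $w>0$ be tame functions on a tame set $Z$. Suppose that $\limsup h\le0$ along every tame curve in $Z$ on which $w\to0$. Then there is $\delta>0$ such that $h\le w^\delta$ wherever $w$ is small enough.*

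*Proof.* We may assume that $w$ takes all small positive values. Put

$$H(t)=\min\{1,\ \sup\{\max(h(z),0):w(z)=t\}\}.$$

If $H$ vanishes near $0$, we are done. Otherwise, (T3) gives a tame curve with $w(z(t))=t$ and $h(z(t))>H(t)/2$. The hypothesis forces $H(t)\to0$, and (T4) gives $H(t)\le t^\delta$ for some $\delta>0$ and all small $t$. □

The last lemma is a weighted version of the summation argument of [1].

**Lemma A.2.** *Let $V_k,u_k,w_k>0$ and $\beta\in(0,1)$. Suppose that, for large $k$,*

$$V_k-V_{k+1}\ge c\,w_ku_k^2,\qquad V_{k+1}^{1-\beta}\le Cu_k,\qquad w_{k+1}\le Cw_k .$$

*Then $d_k=w_ku_k$ satisfies $\sum_{j\ge k}d_j\le2d_k+C'V_k^\beta$ for some $C'$ and all large $k$.*

*Proof.* By concavity, there is $c'>0$ such that

$$V_j^\beta-V_{j+1}^\beta\ge\beta V_j^{\beta-1}(V_j-V_{j+1})\ge c'\frac{d_j^2}{d_{j-1}}\ge c'(2d_j-d_{j-1}).$$

Sum over $k<j\le n$ and let $n\to\infty$. □
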